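# The Size of the Penalty in Linear Programming Approximations of Constrained Average Cost Markov Control Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies the penalized relaxation that Sutter, Mohajerin Esfahani and Lygeros introduced for constrained average cost Markov control processes. It has $k$ test functions and a penalty $\lambda$. We consider models on the $n$-torus with $C^2$ data, a positive transition density and a Slater point. For Fourier test functions and $k\to\infty$, a fixed penalty is exact if $n\le2$. For smooth finite-action models with a unique Lagrange multiplier and a nondegenerate curved switching surface, the remaining error is $e^{-\Theta(\lambda)}$ if $n=3$ and $\Theta(\lambda^{-4/(n-3)})$ if $n\ge4$. The main result concerns arbitrary test functions bounded by one. For $n\ge4$, large $\lambda$ and $k\ge\lambda^{2n/(n-3)}$, the best possible worst-case error is $\Lambda^{-4/(n-3)}$ up to powers of $\log\Lambda$, where $\Lambda=\lambda(\log k)^{(n+1)/(2n)}$. The dimension threshold is illustrated on a two-action example.**

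## I. Introduction

Markov control processes (MCPs) with a continuous state space can rarely be solved in closed form. When the long-run average of a secondary cost is constrained, a natural approach is to write the problem as a linear program (LP) over occupation measures and to approximate this LP [1], [2].

Sutter, Mohajerin Esfahani and Lygeros [1] do so in two steps. They first test the invariance of the measure against $k$ functions and charge $\lambda$ times the largest violation. This confines the dual multipliers to an $\ell_1$ ball of radius $\lambda$. The resulting semi-infinite LP is then solved by sampling or by cutting planes, and the guarantees for both methods use that confinement. The first step, however, is shown to converge only as both $k$ and $\lambda$ tend to infinity. This raises two questions: must $\lambda$ really grow, and can better test functions keep it small?

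To the best of our knowledge, the closest result is [3, Theorem 3.3]. It bounds the error by the distance from an optimal dual function to the norm-constrained span of the test functions, and it gives no lower bound. The estimates in [4], [5] concern the approximation space or the polynomial degree, rather than the size of the coefficients. In approximation theory, the metric entropy [6], [7] and the sampling numbers [8] of convex functions are known, and curved kinks are known to obstruct exact representation by shallow ReLU networks of finite norm [9]. The standard lower bound for arbitrary dictionaries combines entropy with Maurey's lemma [10]. Here that method is vacuous for $n=4$ and misses the correct exponent for $n>4$ (Remark 12).

The objective of this paper is to answer both questions for uniformly ergodic $C^2$ models on the $n$-torus with a Slater point. For the Fourier basis used in [1], a fixed penalty suffices for all such models if and only if $n\le2$. For $n\ge4$ we prove a lower bound for *every* sequence of test functions bounded by one. We also construct a sequence that attains it up to logarithmic factors, for large $\lambda$ and $k\ge\lambda^{2n/(n-3)}$. In particular, with a sufficiently large fixed penalty, the number of test functions needed for worst-case accuracy $\epsilon$ is
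$$\exp\Big(\epsilon^{-\frac{n(n-3)}{2(n+1)}+o(1)}\Big).$$

Section II fixes notation. Section III states the assumptions and reduces the error to an approximation problem. Sections IV-A and IV-B treat Fourier and arbitrary test functions, respectively. Section V gives an example and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Notation

A constrained Markov control model consists of a state space $X$, an action space $A$, a transition law $Q$, costs $c,d\ge0$ on $\mathbb K:=X\times A$, and a level $\ell$. The aim is to minimize the long-run expected average of $c$, over policies and initial distributions, while that of $d$ is at most $\ell$. We write $Qu(x,a):=\int u(y)Q(\mathrm dy|x,a)$ and $\langle\mathsf L\mu,u\rangle:=\langle\mu,u-Qu\rangle$. For two functions, $\langle\phi,u\rangle:=\int\phi u\,\mathrm dx$.

Functions on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ are identified with periodic functions. The volume of a set $S$ is $|S|$, and $\|F\|_{C^2}$ is the largest sup-norm of a partial derivative of order at most two. A continuous function $h$ is *$b$-semiconcave* if $h-b|\cdot|^2/2$ is concave, or equivalently if
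$$\Delta_vh(x):=h(x+v)+h(x-v)-2h(x)\le b|v|^2\qquad\forall x,v.$$

The functions $1,s,\dots,s^n,\min(0,s)$ are linearly independent on $(-1,1)$. We may therefore fix $\psi\in C_c^\infty(-1,1)$ with
$$\int s^i\psi(s)\,\mathrm ds=0\quad(0\le i\le n),\qquad\int\min(0,s)\psi(s)\,\mathrm ds=1.\tag{1}$$
Its Fourier transform satisfies $|\hat\psi(\tau)|\lesssim\min(|\tau|^{n+1},|\tau|^{-1})$.

Unless stated otherwise, constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $n$ and on the numbers $B,\kappa$ below. In statements that involve no control model, they depend only on $n$.

## III. The Penalized LP

*Assumption 1:* For some $B\ge1$ and $\kappa\in(0,1)$:

(i) $X=\mathbb T^n$ and $A$ is a compact metric space.

(ii) $Q$ has a density $q(y|x,a)\ge\kappa$. The function $q$ and its $x$-derivatives up to order two are jointly continuous and bounded by $B$.

(iii) The costs $c,d$ and their $x$-derivatives up to order two are jointly continuous and bounded by $B$.

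(iv) Some $\mu_0\in\mathcal P(\mathbb K)$ satisfies $\mathsf L\mu_0=0$ and $\langle\mu_0,d\rangle\le\ell-\kappa$.

Smooth dynamics with nondegenerate additive Gaussian noise, taken modulo one, satisfy (ii). By [1, Theorem 3], the optimal value of the control problem is
$$J^\star=\min\{\langle\mu,c\rangle:\ \mu\in\mathcal P(\mathbb K),\ \mathsf L\mu=0,\ \langle\mu,d\rangle\le\ell\}.$$
Given test functions $u_1,u_2,\ldots\in C(X)$, the relaxation of [1] is
$$\mathsf P^{(k)}(\lambda):\ \begin{cases}\min\limits_{\mu,\eta}&\langle\mu,c\rangle+\lambda\eta\\ \text{s.t.}&|\langle\mathsf L\mu,u_i\rangle|\le\eta\quad\forall i\le k\\ &\langle\mu,d\rangle\le\ell+\eta\\ &\mu\in\mathcal P(\mathbb K),\ \eta\ge0.\end{cases}$$
Put $u_\alpha:=\sum_{i\le k}\alpha_iu_i$. By the minimax theorem (see also [1, Lemma 5]), the optimal value is
$$J_k^\star(\lambda)=\max_{\gamma\ge0,\ \gamma+\|\alpha\|_1\le\lambda}\Big\{\min_{\mathbb K}(c+\gamma d+Qu_\alpha-u_\alpha)-\gamma\ell\Big\}.\tag{2}$$
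We study the errors
$$E_k(\lambda):=J^\star-J_k^\star(\lambda)\in[0,B],\qquad E_\infty(\lambda):=\inf_kE_k(\lambda).$$
Scaling up the test functions would relax the bound on $\alpha$, so the size of $\lambda$ is meaningful only after a normalization. We call $(u_i)$ *normalized* if $\|u_i\|_\infty\le1$ for all $i$.

We recall some standard facts about the optimality equation [11]. Since $q\ge\kappa$, the map $v\mapsto\min_a(c+\gamma d+Qv)$ contracts the seminorm $\max v-\min v$ by the factor $1-\kappa$. Hence for each $\gamma\ge0$ there are unique $\rho_\gamma\in\mathbb R$ and $h_\gamma\in C(X)$ with $\min h_\gamma=0$ and
$$\rho_\gamma+h_\gamma(x)=\min_aH_\gamma(x,a),\qquad H_\gamma:=c+\gamma d+Qh_\gamma.\tag{3}$$
The contraction also gives $\|h_\gamma\|_\infty\le B(1+\gamma)/\kappa$ and $\|h_\gamma-h_{\gamma'}\|_\infty\le B|\gamma-\gamma'|/\kappa$.

Integrating (3) shows that $\rho_\gamma\le\langle\mu,c+\gamma d\rangle$ whenever $\mathsf L\mu=0$, with equality for the invariant measure of a minimizing selector. Lagrangian duality under (iv) thus yields $J^\star=\max_{\gamma\ge0}(\rho_\gamma-\gamma\ell)$. A maximizer $\gamma^\star$ satisfies $0\le J^\star\le B-\kappa\gamma^\star$. Since a minimum of $b$-semiconcave functions is $b$-semiconcave,
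$$\gamma^\star\le C,\qquad 0\le h_{\gamma^\star}\le C,\qquad h_{\gamma^\star}\text{ is }C\text{-semiconcave}.\tag{4}$$

*Lemma 2:* Let Assumption 1 hold.

1) If $u_\alpha\le h_{\gamma^\star}$ and $\gamma^\star+\|\alpha\|_1\le\lambda$, then $E_k(\lambda)\le B\int(h_{\gamma^\star}-u_\alpha)$.

2) There is $\gamma\ge0$ with $J^\star-(\rho_\gamma-\gamma\ell)\le E_k(\lambda)$ such that every bounded $\phi$ with $\int\phi=0$ satisfies
$$\langle\phi,h_\gamma\rangle\le\kappa^{-1}E_k(\lambda)\|\phi\|_\infty+\lambda\max_{i\le k}|\langle\phi,u_i\rangle|.\tag{5}$$

*Proof:* If $e$ differs from $h_\gamma-u_\alpha$ by a constant, then
$$c+\gamma d+Qu_\alpha-u_\alpha=(H_\gamma-h_\gamma)+e-Qe.$$
For 1), take $\gamma=\gamma^\star$ and $e=h_\gamma-u_\alpha\ge0$. The right-hand side is at least $\rho_\gamma-B\int e$, and (2) applies.

For 2), let $(\gamma,\alpha)$ be optimal in (2) and normalize $\min e=0$. At a zero of $e$, with an action that is minimal in (3), the right-hand side is at most $\rho_\gamma-\kappa\int e$. Thus
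$$E_k(\lambda)\ge[J^\star-(\rho_\gamma-\gamma\ell)]+\kappa\|e\|_1.$$
Both terms are nonnegative, and $\langle\phi,h_\gamma\rangle=\langle\phi,e\rangle+\langle\phi,u_\alpha\rangle$ gives (5). ∎

## IV. Bounds on the Approximation Error

### A. Fourier test functions

The *Fourier sequence* consists of $1$, $\cos(2\pi\xi\cdot x)$ and $\sin(2\pi\xi\cdot x)$, with one $\xi$ from each pair $\pm\xi\in\mathbb Z^n\setminus\{0\}$, ordered by the degree $|\xi|_\infty$. For integers $M\ge2$ put
$$w_n(M):=\begin{cases}1,&n\le2,\\ \log M,&n=3,\\ M^{(n-3)/2},&n\ge4.\end{cases}$$
The next lemma combines Jackson's kernel with the classical Bernstein–Zygmund argument for absolute convergence [12].

*Lemma 3:* If $h$ is $b$-semiconcave on $\mathbb T^n$, there is a trigonometric polynomial $u\le h$ of degree at most $M$ with $\int(h-u)\lesssim bM^{-2}$ whose coefficients have $\ell_1$ norm $\lesssim\|h\|_\infty+b\,w_n(M)$.

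*Proof:* Let $K$ be the product Jackson kernel. It is an even probability density of degree at most $M$ with $\int_{[-1/2,1/2]^n}|v|^2K\lesssim M^{-2}$. Then $K*h-h=\frac12\int\Delta_vh\,K(v)\,\mathrm dv\le CbM^{-2}$. The polynomial $u:=K*h-CbM^{-2}$ has the required error.

By periodicity, supergradients of $h$ have coordinates bounded by $b/2$, so $\|\Delta_vh\|_\infty\lesssim b|v|$. Since $\Delta_vh$ has mean zero and is at most $b|v|^2$, also $\|\Delta_vh\|_1\le2b|v|^2$. Hence $\|\Delta_vh\|_2^2\lesssim b^2|v|^3$.

The Fourier coefficients of $\Delta_vh$ are $-4\sin^2(\pi\xi\cdot v)\hat h(\xi)$. Taking $v=2^{-j-2}e_i$ for $i\le n$, Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_{2^j\le|\xi|_\infty<2^{j+1}}|\hat h(\xi)|\lesssim b\,2^{j(n-3)/2}.$$
Sum over $2^j\le M$ and use $|\hat K|\le1$. ∎

The matching lower bound holds for each model with the following property.

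*Definition 4:* A model has a *curved switching point* $x_0$ if:

- $A$ is finite, $\gamma^\star$ is unique, and $c,d,q$ have jointly continuous $x$-derivatives of all orders;
- exactly two actions $a,a'$ minimize $H_{\gamma^\star}(x_0,\cdot)$;
- $H_{\gamma^\star}(\cdot,a)-H_{\gamma^\star}(\cdot,a')$ has nonzero gradient at $x_0$, and its zero set has nonzero Gaussian curvature there.

*Theorem 5:* Let Assumption 1 hold and let $(u_i)$ be the Fourier sequence.

1) If $k\ge(2M+1)^n$ and $\lambda\ge Cw_n(M)$, then $E_k(\lambda)\lesssim M^{-2}$. Consequently, for $\lambda\ge C$,
$$E_\infty(\lambda)\le\begin{cases}0,&n\le2,\\ Ce^{-\lambda/C},&n=3,\\ C\lambda^{-4/(n-3)},&n\ge4.\end{cases}$$

2) If the model has a curved switching point, there is $C'$, depending on the model, such that for all $\lambda\ge1$,
$$E_\infty(\lambda)\ge\begin{cases}e^{-C'\lambda},&n=3,\\ \lambda^{-4/(n-3)}/C',&n\ge4.\end{cases}$$

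*Proof:* Part 1) follows from (4) and Lemmas 2 and 3. Part 2) is proved in Appendix I. ∎

*Remark 6 (Fixed tolerances):* Suppose that, in the manner of [2], one fixes $\eta>0$ and drops the penalty. The resulting value is convex and nonincreasing in $\eta$, so by conjugacy its error is $\inf_{\lambda\ge0}(E_k(\lambda)+\lambda\eta)$. With a curved switching point and small $\eta$, the limit as $k\to\infty$ has exact order $\eta\log(1/\eta)$ for $n=3$ and $\eta^{4/(n+1)}$ for $n\ge4$.

### B. Arbitrary test functions

For $k,\lambda\ge3$ define
$$\Lambda:=\lambda\,(\log k)^{\frac{n+1}{2n}}.$$

*1) A lower bound for every sequence:* In the following theorem the test functions may depend on the transition law. A single cost function works for all $k$ and $\lambda$.

*Theorem 7:* Let $n\ge4$, let $X,A,Q$ satisfy Assumption 1(i)–(ii), and let $A$ have at least two points. For every normalized sequence $(u_i)$ there is a cost $c$ such that the model with $d=0$ and $\ell=1$ satisfies Assumption 1 and
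$$E_k(\lambda)\gtrsim\Lambda^{-4/(n-3)}(\log\Lambda)^{-C}\qquad\text{for all }k,\lambda\ge3.$$

The proof uses a switching surface whose kink is almost uncorrelated with all the given test functions. It is constructed in Appendix II.

*Proposition 8:* Let $n\ge2$, $R\ge1$ and $D\ge2$ be integers. Let $u_1,\dots,u_k$ be measurable functions on $[0,1]^n$, bounded by one, with $\log k\le R^n$. Then there are $F\in C_c^\infty((0,1)^n)$ with $\|F\|_{C^2}\le1$ and a function $\Phi$ on $[0,1]^n$ with $\int\Phi=0$ such that
$$\langle\Phi,\min(0,F)\rangle\gtrsim R^{-2}D^{-3}4^{-D},\qquad\|\Phi\|_\infty\lesssim D^34^D,$$
$$\max_{i\le k}|\langle\Phi,u_i\rangle|\lesssim D^{1/2}2^{-(n-1)D}.$$

*Proof of Theorem 7:* For integers $s\ge0$ and $D\ge2$ put $r=r_{s,D}:=(s+D)^{-3}\le1/8$. These numbers sum to less than one, so $X$ contains disjoint cubes $z_{s,D}+r[0,1]^n$. Apply Proposition 8 with $R=2^s$ to the functions $u_i(z_{s,D}+r\,\cdot)$ with $\log i\le2^{sn}$. Call the results $F_{s,D}$ and $\Phi_{s,D}$, extended by zero, and set
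$$F(x):=\sum_{s,D}r^3F_{s,D}\big((x-z_{s,D})/r\big),\qquad h:=\min(0,F).$$
The terms have disjoint supports and $C^2$ norms at most $r$. Thus the series converges in $C^2$ and $\|F\|_{C^2}\le1/8$.

Choose a continuous $p:A\to[0,1]$ that takes the values $0$ and $1$, and define
$$c(x,a):=\tfrac18+p(a)F(x)-Qh(x,a).$$
Since $-1/8\le h\le0$, this cost is nonnegative and satisfies Assumption 1(iii). Any invariant measure satisfies (iv). Moreover $\min_a(c+Qh)=\frac18+h$, so $h_\gamma=h-\min h$ for all $\gamma$.

Given $k$, let $s$ be least with $2^{sn}\ge\log k$, so that $4^s\asymp(\log k)^{2/n}$. Inequality (5) with $\phi=r^{-n}\Phi_{s,D}((\cdot-z_{s,D})/r)$ gives
$$r^34^{-s}D^{-3}4^{-D}\lesssim r^{-n}D^34^DE_k(\lambda)+\lambda D^{1/2}2^{-(n-1)D}.$$
For a suitable constant $C_0$, the last term can be absorbed on the left whenever
$$2^{(n-3)D}\ge C_0\lambda4^s(s+D)^{13}.$$
Take the least such $D\ge2$. Since $\lambda4^s\lesssim\Lambda$, we have $s+D\lesssim\log\Lambda$, and minimality gives $2^{(n-3)D}\lesssim\lambda4^s(\log\Lambda)^{13}$. Therefore
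$$E_k(\lambda)\gtrsim r^{n+3}D^{-6}4^{-s}16^{-D}\gtrsim4^{-s}(\lambda4^s)^{-4/(n-3)}(\log\Lambda)^{-C}.$$
Finally, $4^{-s}(\lambda4^s)^{-4/(n-3)}\asymp\Lambda^{-4/(n-3)}$. ∎

*2) A sequence that attains the bound:* Neither the exponent of $\lambda$ nor that of $\log k$ in Theorem 7 can be improved.

*Theorem 9:* For each $n\ge3$ there is a normalized sequence, dense in the unit ball of $C(X)$ and depending only on $n$, such that the following holds under Assumption 1 for all $\lambda\ge C$.

1) If $n\ge4$ and $k\ge\lambda^{2n/(n-3)}$, then $E_k(\lambda)\lesssim\Lambda^{-4/(n-3)}(\log\Lambda)^{5/2}$.

2) If $n=3$, then $E_k(\lambda)\lesssim\exp(-(\log k)^{2/5}/C)$.

The test functions patch together Fourier modes on parallelepipeds, with a separate mode on each. They are constructed in Appendix III.

*Proposition 10:* For integers $s\ge2$ and $j\ge1$ there is a set $\mathcal U_{s,j}$ in the unit ball of $C(\mathbb T^n)$, with $\log\#\mathcal U_{s,j}\lesssim2^{sn}(s+j)$, that has the following property. For every $1$-semiconcave $h$ with $\min h=0$, some linear combination $u\le h$ of its elements satisfies $\int(h-u)\lesssim4^{-s-j}$ and has coefficients of $\ell_1$ norm $\lesssim1+4^{-s}w_n(2^j)$.

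*Proof of Theorem 9:* List the sets $\mathcal U_{s,j}$ in order of nondecreasing index $2^{sn}(s+j)$. Interleave this list with the Fourier sequence and with a dense sequence in the unit ball. At most $N^2$ sets have index at most $N$. Hence, for some $C_1\ge1$, the first $k$ functions include $\mathcal U_{s,j}$ whenever
$$C_12^{sn}(s+j)\le\log k.\tag{6}$$
Apply Proposition 10 to a constant multiple of $h_{\gamma^\star}$. By (4) and Lemma 2, $E_k(\lambda)\lesssim4^{-s-j}$ if (6) holds, $\lambda\ge C$, and $\lambda\ge C_24^{-s}w_n(2^j)$.

Let $n\ge4$. For a given $s$, take the largest $j$ that satisfies the last inequality. The error bound becomes $4^{-s}(4^s\lambda)^{-4/(n-3)}$. If $2^{sn}\le\log k$, then $s+j\le C_3\log\Lambda$ for some $C_3\ge1$. Choose the largest integer $s$ with
$$2^{sn}\le\frac{\log k}{C_1C_3\log\Lambda}.$$
If $s\ge2$, then (6) holds and
$$E_k(\lambda)\lesssim\Lambda^{-4/(n-3)}(\log\Lambda)^{\frac{2(n+1)}{n(n-3)}}.\tag{7}$$
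If $s<2$, then $\log k\lesssim\log\Lambda$. In that case use the Fourier functions of degree at most $M$, where $M$ is a small multiple of $\lambda^{2/(n-3)}$. They are among the first $k$ functions because $k\ge\lambda^{2n/(n-3)}$. Theorem 5 gives $E_k(\lambda)\lesssim\lambda^{-4/(n-3)}$, which again implies (7). The last exponent in (7) is at most $5/2$.

For $n=3$, take $j=4^s$ and the largest $s\ge2$ allowed by (6). Then $4^{-s}w_3(2^j)\le1$ and $j\asymp(\log k)^{2/5}$. If no such $s$ exists, then $k$ is bounded and $E_k(\lambda)\le B$ suffices. ∎

Theorems 5 and 7 show that, for $n\ge4$ and $\lambda^{2n/(n-3)}\le k\le\lambda^{O(1)}$, the Fourier sequence is worst-case optimal up to logarithms. Solving the bounds of Theorems 7 and 9 for $k$ describes the opposite regime.

*Corollary 11:* Fix $n\ge4$, $B$, $\kappa$ and $\lambda\ge C$. Let $k(\epsilon)$ be the least number of normalized test functions that give error at most $\epsilon$ for all models satisfying Assumption 1. Then, as $\epsilon\to0$,
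$$\log k(\epsilon)=\epsilon^{-\frac{n(n-3)}{2(n+1)}+o(1)}.$$

*Remark 12 (Comparison with entropy bounds):* Bounded Lipschitz convex functions have $\epsilon$-entropy of order $\epsilon^{-n/2}$ in $L^\infty$ and in $L^1$ [6], [7]. Using a net as the set of test functions therefore gives the exponent $n/2$. By Maurey's lemma [10], the set $\{u_\alpha:\|\alpha\|_1\le\lambda\}$ has $L^1$ entropy $O(\lambda^2\epsilon^{-2}\log k)$, which gives the lower bound $(n-4)/2$. The true exponent lies strictly between the two:
$$\frac{n(n-3)}{2(n+1)}=\frac{n-4}2+\frac2{n+1}.$$

## V. Example — A Two-Action Problem

Let $x_{t+1}=x_t+\xi_t$ modulo one, where the $\xi_t$ are independent standard Gaussian vectors. Put $g(x):=\sum_{i=1}^n(1-\cos2\pi x_i)$. At each stage one either waits at cost $1$ or acts at cost $g(x)$, and the frequency of acting is limited:
$$A=\{0,1\},\quad c(x,a)=1-a+a\,g(x),\quad d(x,a)=a,\quad\ell=|\{g\le\tfrac12\}|.$$
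Assumption 1 holds, with the policy of always waiting as the Slater point.

Lebesgue measure is invariant, so integrating (3) gives $\rho_\gamma=1+\int\min(0,g-1+\gamma)$. The derivative of $\rho_\gamma-\gamma\ell$ is $|\{g<1-\gamma\}|-\ell$. Hence $\gamma^\star=1/2$ is unique, and
$$H_{\gamma^\star}(\cdot,1)-H_{\gamma^\star}(\cdot,0)=g-\tfrac12.$$
At $x_0=(0,\dots,0,1/6)$ this function vanishes, its gradient is a nonzero multiple of $e_n$, and its Hessian on the tangent plane is $4\pi^2$ times the identity. So $x_0$ is a curved switching point.

With the Fourier sequence and large $\lambda$, Theorem 5 gives $E_\infty(\lambda)=0$ for $n\le2$, $E_\infty(\lambda)=e^{-\Theta(\lambda)}$ for $n=3$, and $E_\infty(\lambda)=\Theta(\lambda^{-4/(n-3)})$ for $n\ge4$. Thus no finite penalty is exact from dimension three on, although all data are real analytic.

## VI. Conclusions

For the models of Assumption 1, we have determined how the first step of [1] depends on its penalty. With Fourier test functions, the penalty must in general grow once $n\ge3$. In dimension three, quasi-polynomially many other test functions avoid this growth. For $n\ge4$, avoiding it in the worst case requires a number of normalized test functions that is exponential in a power of $1/\epsilon$.

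Three questions remain open. Theorems 7 and 9 differ by powers of $\log\Lambda$. We do not know whether polynomially many test functions suffice with a fixed penalty when $n=3$. Finally, the cost in Theorem 7 is only claimed to be $C^2$, and the best trade-off for smoother data may be different.

## Appendix I
## Proof of Theorem 5, Part 2

Constants in this appendix may depend on the model. Put $F_\gamma:=H_\gamma(\cdot,a)-H_\gamma(\cdot,a')$. After relabelling coordinates and actions, write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$ with $\partial_tF_{\gamma^\star}(x_0)>0$.

The function $H_\gamma$ and all its $x$-derivatives depend continuously on $\gamma$. By the implicit function theorem, the following therefore hold uniformly for $\gamma$ in a relative neighborhood $\Gamma$ of $\gamma^\star$ in $[0,\infty)$:

- In a fixed neighborhood of $x_0$, we have $h_\gamma=H_\gamma(\cdot,a')-\rho_\gamma+\min(0,F_\gamma)$ and $\partial_tF_\gamma\gtrsim1$.
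- Over a fixed small ball $Y$, the local zero set of $F_\gamma$ is a graph $t=P_\gamma(y)$, and each derivative of $P_\gamma$ is bounded.
- By the curvature condition, $|\nabla P_\gamma(y)-\nabla P_\gamma(y')|\gtrsim|y-y'|$ on $Y$.

Let $\gamma$ be given by Lemma 2. If $\gamma\notin\Gamma$, then concavity of $\rho_\gamma-\gamma\ell$ and uniqueness of $\gamma^\star$ give $E_k(\lambda)\gtrsim1$. So assume $\gamma\in\Gamma$.

Fix a nonzero $\omega\in C_c^\infty(Y)$ with $\omega\ge0$, and set
$$\phi_\delta(y,t):=\delta^{-2}\omega(y)\,\psi\big((t-P_\gamma(y))/\delta\big).$$
For $|s|\le1$, the value $h_\gamma(y,P_\gamma(y)+\delta s)$ equals an affine function of $s$, plus $\delta\,\partial_tF_\gamma(y,P_\gamma(y))\min(0,s)$, plus $O(\delta^2)$. By (1), there is $\delta_0>0$ such that for $\delta\le\delta_0$,
$$\int\phi_\delta=0,\qquad\langle\phi_\delta,h_\gamma\rangle\gtrsim1,\qquad\|\phi_\delta\|_\infty\lesssim\delta^{-2}.$$

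Next, $\hat\phi_\delta(\xi,\tau)=\delta^{-1}\hat\psi(\delta\tau)I(\xi,\tau)$, where $I:=\int\omega\,e^{-2\pi i(\xi\cdot y+\tau P_\gamma(y))}\mathrm dy$. The usual decay estimate for curved surfaces [13, Ch. VIII] holds uniformly in $\xi$ and $\gamma$. Indeed, the phase $(P_\gamma(y+v)-P_\gamma(y))/|v|$ has bounded $y$-derivatives and a gradient bounded below. Expanding $|I|^2$ and integrating by parts $n$ times in $y$ gives
$$|I|^2\lesssim\int_{\mathbb R^{n-1}}(1+|\tau||v|)^{-n}\mathrm dv\lesssim|\tau|^{-(n-1)}.$$
Consequently
$$|\hat\phi_\delta(\xi,\tau)|\lesssim\delta^{(n-3)/2}\min(|\delta\tau|,|\delta\tau|^{-1}).\tag{8}$$

For $n\ge4$, (5) gives $1\lesssim\delta^{-2}E_k(\lambda)+\lambda\delta^{(n-3)/2}$. Taking $\delta$ to be a small multiple of $\lambda^{-2/(n-3)}$ proves the claim.

For $n=3$, use $\phi=\sum_{j=1}^N\phi_{2^{-j}\delta_0}$. By (8), its Fourier coefficients are bounded independently of $N$. So (5) gives $N\lesssim4^NE_k(\lambda)+\lambda$, and we take $N=\lceil C\lambda\rceil$ with $C$ large. Neither bound depends on $k$. ∎

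## Appendix II
## Proof of Proposition 8

We perturb a $C^2$ surface on small boxes, as in Donoho's hypercube constructions [14]. To obtain the stated correlation bound, the unperturbed surface is itself made random at every scale. The moment argument in Step 3 is modelled on estimates of local times under local nondeterminism [15]. Put $m:=n-1$.

*Step 1: A random surface.* Let $r_j:=(\frac12(1-1/D))^j$, so that $r_D\asymp2^{-D}$. We build a tree of cubes, starting from $[-\frac12,\frac12]^m$ in generation $0$. A cube $I$ of generation $j$ has side $r_I=r_j$ and center $y_I$. Its *core* $I'$ is the concentric cube of side $(1-1/D)r_j$. For $j<D$, its children are the $2^m$ cubes obtained by halving $I'$. The $2^{mD}$ cubes of generation $D$ are the *leaves*.

Choose smooth cutoffs $\beta_I$, supported in the interior of $I$ and equal to one on $I'$, whose derivatives of order $i\le2$ are $\lesssim(D/r_I)^i$. For each cube let $(\zeta_I,\xi_I)$ be uniform on $[-1,1]\times[-1,1]^m$. For each leaf let $b_I$ be uniform on $\{0,1\}$. All these variables are independent. Define
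$$l_I(y):=r_I^2\zeta_I+r_I\,\xi_I\cdot(y-y_I),\qquad\theta:=\theta_0D^{-3},\qquad\delta:=\theta r_D^2,$$
$$P_0:=\theta\sum_I\beta_Il_I,\qquad P:=P_0+\delta\sum_{I\text{ leaf}}b_I\beta_I.$$
Each generation, and also the last sum, contributes $\lesssim\theta D^2$ to the $C^2$ norm. We can thus fix $\theta_0=\theta_0(n)$ so that $\|P_0\|_{C^2}$, $\|P\|_{C^2}$ and $\delta$ are at most $1/4$. Note that $\delta\asymp D^{-3}4^{-D}$.

On the core of a leaf, $P_0$ is affine and depends only on the variables $(\zeta,\xi)$ of the ancestors of that leaf. Here and below, a cube counts as its own ancestor.

Fix $\chi\in C_c^\infty((-1,1)^n)$ equal to one on $[-\frac12,\frac12]^n$, and let $f(y,t):=\chi(y,t)(t-P(y))$. For each leaf put
$$\phi_I(y,t):=\frac{\mathbf 1_{I'}(y)}{\delta|I'|}\,\psi\Big(\frac{t-P_0(y)}\delta\Big).$$
These functions have disjoint supports in $[-\frac12,\frac12]^n$ and do not depend on the bits $b_I$. Since $\min(0,s-1)$ is affine on $(-1,1)$, (1) gives
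$$\int\phi_I=0,\quad\|\phi_I\|_1\lesssim1,\quad\|\phi_I\|_\infty\lesssim\frac{2^{mD}}\delta,\quad\langle\phi_I,\min(0,f)\rangle=\delta(1-b_I).\tag{9}$$

*Step 2: A bound for each subtree.* Fix a measurable $u$ on $\mathbb R^n$ with $|u|\le1$, and put $Y_I:=\langle\phi_I,u\rangle^2\lesssim1$. For a cube $G$ of the tree, let $\mathbb E_G$ average over $(\zeta_G,\xi_G)$ with all other variables fixed. We claim that
$$\mathbb E_G\sum_{\text{leaves }I\subset G}Y_I\lesssim1.\tag{10}$$

For a bounded, compactly supported $U$ on $\mathbb R^m\times\mathbb R$, define the filtered Radon transform
$$\mathcal RU(\tau,w):=\iint U(z,\tau+w\cdot z+\sigma)\psi(\sigma)\,\mathrm d\sigma\,\mathrm dz.$$
Its Fourier transform in $\tau$, at frequency $\omega$, is $\hat\psi(-\omega)\hat U(-\omega w,\omega)$. By Plancherel's theorem,
$$\|\mathcal RU\|_2^2=\iint|\hat\psi(\omega)|^2|\omega|^{-m}|\hat U(\xi,\omega)|^2\,\mathrm d\xi\,\mathrm d\omega\lesssim\|U\|_2^2.\tag{11}$$

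Let $G$ have generation $j$, and put $Z:=r_j/r_D\ge2^{D-j}$. Let $I\subset G$ be a leaf, and let $r'\asymp r_D$ be the side of $I'$. For $z\in[-\frac12,\frac12]^m$,
$$P_0(y_I+r'z)=p(z)+\delta(\tau+w\cdot z),\qquad\tau:=\frac{l_G(y_I)}{r_D^2},\quad w:=\frac{r'r_j}{r_D^2}\,\xi_G,$$
where $p$ does not depend on $(\zeta_G,\xi_G)$.

The linear map $(\zeta_G,\xi_G)\mapsto(\tau,w)$ is triangular with determinant $\asymp Z^{m+2}$. So $(\tau,w)$ has density $\lesssim Z^{-m-2}$. Also $|\tau+w\cdot z|+1\le CZ^2$. Define
$$U(z,\sigma):=u\big(y_I+r'z,\ p(z)+\delta\sigma\big)\quad\text{for }z\in[-\tfrac12,\tfrac12]^m,\ |\sigma|\le CZ^2,$$
and $U:=0$ elsewhere. Then $\langle\phi_I,u\rangle=\mathcal RU(\tau,w)$ and $\|U\|_2^2\lesssim Z^2$. By (11),
$$\mathbb E_GY_I\lesssim Z^{-m}\le2^{-m(D-j)}.$$
Since $G$ contains $2^{m(D-j)}$ leaves, (10) follows.

*Step 3: An exponential moment.* Let $W(u):=\sum_{I\text{ leaf}}Y_I$. Applying (10) at the root gives $\mathbb EW\lesssim1$.

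Fix leaves $I_1,\dots,I_p$, not necessarily distinct, and let $\mathcal T$ be the set of their ancestors. Every other leaf lies in a cube $G\notin\mathcal T$ whose parent is in $\mathcal T$. There are at most $2^mpD$ such cubes, and the product $Y_{I_1}\cdots Y_{I_p}$ does not depend on their variables. Apply (10) to each of them, and use $Y_I\lesssim1$ for the leaves $I_1,\dots,I_p$. This gives
$$\mathbb E[Y_{I_1}\cdots Y_{I_p}W]\le CpD\,\mathbb E[Y_{I_1}\cdots Y_{I_p}].$$
Summing over $I_1,\dots,I_p$ and using induction, we obtain $\mathbb EW^p\le p!\,(CD)^p$. Hence
$$\mathbb E\exp\big(W(u)/(2CD)\big)\le2.\tag{12}$$

*Step 4: Independent copies.* Divide $[0,1]^n$ into $R^n$ equal cubes with centers $x_\nu$. The map $S_\nu(x):=2R(x-x_\nu)$ sends the $\nu$-th cube onto $[-1,1]^n$. Take an independent copy of Step 1 for each $\nu$. With $N:=R^n2^{mD}$, put
$$F:=\theta_1R^{-2}\sum_\nu f_\nu\circ S_\nu,\qquad\Phi:=\frac{(2R)^n}N\sum_{\nu,I}(1-2b_{\nu,I})\,\phi_{\nu,I}\circ S_\nu,$$
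where $\theta_1=\theta_1(n)$ is small enough that $\|F\|_{C^2}\le1$. By (9), $\int\Phi=0$, $\|\Phi\|_\infty\lesssim1/\delta$, and
$$\langle\Phi,\min(0,F)\rangle=\theta_1R^{-2}\delta\,\frac{\#\{(\nu,I):b_{\nu,I}=0\}}N.$$
By symmetry, the last fraction is at least $1/2$ with probability at least $1/2$.

It remains to bound
$$\langle\Phi,u_i\rangle=\frac1N\sum_{\nu,I}(1-2b_{\nu,I})\,\langle\phi_{\nu,I},u_i\circ S_\nu^{-1}\rangle.$$
Let $W_i:=\sum_{\nu,I}\langle\phi_{\nu,I},u_i\circ S_\nu^{-1}\rangle^2$. By (12) and independence, $\mathbb E\exp(W_i/(2CD))\le2^{R^n}$. Jensen's inequality then gives
$$\mathbb E\max_iW_i\le2CD(\log k+R^n)\lesssim DR^n.$$
The signs $1-2b_{\nu,I}$ are independent of the functions $\phi_{\nu,I}$. Conditioning on these functions and using the maximal inequality for Rademacher sums,
$$\mathbb E\max_i|\langle\Phi,u_i\rangle|\le\frac1N\Big(2\log(2k)\,\mathbb E\max_iW_i\Big)^{1/2}\lesssim D^{1/2}2^{-mD}.$$
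By Markov's inequality, three times this bound is exceeded with probability at most $1/3$. Some realization therefore has all the required properties. ∎

## Appendix III
## Proof of Proposition 10

Steps 1–3 give a self-contained version, for functions, of the known covering of a convex body by Macbeath regions; see [16] and the references there. Step 4 combines this cover with Lemma 3.

Put $\varepsilon:=4^{-s}\le1/16$, $M:=2^j$ and $\Omega:=[-1,1]^n$. Let $h$ be as in the proposition. As in Lemma 3, its Lipschitz constant, and hence its sup-norm, is $\lesssim1$.

*Step 1: Macbeath regions.* The function $f(x):=|x|^2-h(x)$ is convex on $\mathbb R^n$, and $|v|^2\le\Delta_vf\le2|v|^2+C|v|$. Therefore
$$S_x:=\{v:\Delta_vf(x)\le\varepsilon\}$$
is a symmetric convex body. It lies in the ball of radius $\sqrt\varepsilon$ and contains a centered ball of radius $\gtrsim\varepsilon$.

Choose $p_x\in\partial f(x)$ and put $g_x(v):=f(x+v)-f(x)-p_x\cdot v\ge0$. Since $g_x(v)+g_x(-v)=\Delta_vf(x)$, we have $0\le g_x\le\varepsilon$ on $S_x$.

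If $y\in x+\frac12S_x$ and $v\in\frac12S_x$, it follows that $\Delta_vf(y)=\Delta_vg_x(y-x)\le2\varepsilon$. By convexity in $v$, this gives $\frac14S_x\subset S_y$. If moreover $y\in x+\frac18S_x$, then $x\in y+\frac12S_y$, and the roles can be exchanged. Thus
$$y\in x+\tfrac18S_x\quad\Longrightarrow\quad\tfrac14S_x\subset S_y\subset4S_x.\tag{13}$$

*Step 2: Two volume estimates.* Consider the $\varepsilon$-subdifferential
$$\partial_\varepsilon f(x):=\{p:\ f(y)\ge f(x)+p\cdot(y-x)-\varepsilon\ \ \forall y\}.$$
The support function of $\mathcal D:=\partial_\varepsilon f(x)-p_x$ at $v$ is $\inf_{t>0}(g_x(tv)+\varepsilon)/t\ge0$ [17, Section 23].

If $v$ is on the boundary of $S_x$, then $g_x(v)\ge\varepsilon/2$ after possibly replacing $v$ by $-v$. Considering $t\le1$ and $t\ge1$ separately shows that the infimum is then at least $\varepsilon/2$. Hence $\mathcal D-\mathcal D\supset\frac\varepsilon2S_x^\circ$, where $S_x^\circ$ is the polar body. John's ellipsoid theorem gives $|\mathcal D|\gtrsim|\mathcal D-\mathcal D|$ and $|S_x^\circ|\gtrsim1/|S_x|$. So
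$$|\partial_\varepsilon f(x)|\gtrsim\varepsilon^n/|S_x|.\tag{14}$$

If $p\in\partial_\varepsilon f(x)$ and $p'\in\partial_\varepsilon f(x')$, then $(p-p')\cdot(x-x')\ge-2\varepsilon$. In particular, $x+p=x'+p'$ forces $|x-x'|^2\le2\varepsilon$. For $x\in[-1,2]^n$, the sum $x+p$ lies in a ball of radius $C$. Changing variables from $(x,p)$ to $(x,x+p)$ and integrating in $x$ first, we obtain
$$\int_{[-1,2]^n}|\partial_\varepsilon f(x)|\,\mathrm dx\lesssim\varepsilon^{n/2}.\tag{15}$$

*Step 3: The cover.* Put $\vartheta:=1/(272n)$. Choose a maximal family $x_1,\dots,x_N\in[0,1]^n$ for which the sets $x_i+\vartheta S_i$ are disjoint, where $S_i:=S_{x_i}$. Then $\sum_i|S_i|\lesssim1$. By (13) and (14), each of these sets contributes $\gtrsim\varepsilon^n$ to the integral in (15). Hence $N\le C\varepsilon^{-n/2}$.

For any $x\in[0,1]^n$, the set $x+\vartheta S_x$ meets some $x_i+\vartheta S_i$. Applying (13) twice gives $S_x\subset16S_i$. So the sets $x_i+17\vartheta S_i$ cover $[0,1]^n$.

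By John's theorem there are matrices $G_i$ with $2G_i\Omega\subset S_i\subset2nG_i\Omega$. They satisfy $\|G_i^{-1}\|\lesssim1/\varepsilon$ and $17\vartheta S_i\subset\frac18G_i\Omega$. Round the coefficients of $z\mapsto x_i+G_iz$ to a fixed grid whose mesh is a sufficiently small multiple of $\varepsilon$. The resulting affine map $T_i$ is invertible, and
$$x_i+17\vartheta S_i\subset V_i:=T_i\big((-\tfrac14,\tfrac14)^n\big),\qquad T_i(\Omega)\subset x_i+S_i.$$
The maps $T_i$ belong to a set of at most $\varepsilon^{-C}$ *grid maps* that does not depend on $h$. The sets $V_i$ have diameter at most $1/2$, so we may regard them as subsets of $\mathbb T^n$. They cover it, and $\sum_i|V_i|\lesssim1$.

There is an affine function $l_i$ with $(h-l_i)(x_i+v)=|v|^2-g_{x_i}(v)$. Hence
$$h_i:=\varepsilon^{-1}(h-l_i)\circ T_i$$
is bounded by one on $\Omega$. It is $C$-semiconcave, because the linear part of $T_i$ has norm $\lesssim\sqrt\varepsilon$. Moreover $|l_i\circ T_i|\lesssim1$ on $\Omega$.

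*Step 4: The test functions.* Let $\mathcal F$ consist of $\pm z_1,\dots,\pm z_n$ and the Fourier functions of degree at most $M$, with both signs. Consider any list of at most $C\varepsilon^{-n/2}$ grid maps whose sets $V_i$ have diameter at most $1/2$ and cover $\mathbb T^n$. For each such list, fix a continuous partition of unity $(\chi_i)$ subordinate to $(V_i)$. Let $\mathcal U_{s,j}$ consist of all functions
$$\sum_i\chi_i\cdot(f_i\circ T_i^{-1}),\qquad f_i\in\mathcal F.\tag{16}$$
They are continuous and bounded by one, and
$$\log\#\mathcal U_{s,j}\lesssim\varepsilon^{-n/2}\log(M/\varepsilon)\lesssim2^{sn}(s+j).$$

Now take the list that Step 3 provides for $h$. Fix a cutoff $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ with $0\le\chi\le1$ that equals one on $\frac14\Omega$. Being bounded and semiconcave on $\Omega$, the function $h_i$ is $C$-Lipschitz on $\frac12\Omega$. By the product rule for distributional Hessians, the periodic extension of $\chi h_i$ is $C$-semiconcave. Lemma 3 gives a trigonometric polynomial $t_i\le\chi h_i$ with $\int(\chi h_i-t_i)\lesssim M^{-2}$. Its coefficient bound implies
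$$v_i:=l_i\circ T_i+\varepsilon t_i\in\lambda_0\operatorname{conv}\mathcal F,\qquad\lambda_0:=C(1+\varepsilon w_n(M)).$$

Put $u:=\sum_i\chi_i\cdot(v_i\circ T_i^{-1})$. Write each $v_i/\lambda_0$ as the mean of a random element $f_i$ of $\mathcal F$. Then $u/\lambda_0$ is the mean of (16), so $u\in\lambda_0\operatorname{conv}\mathcal U_{s,j}$.

Finally, $v_i\circ T_i^{-1}\le h$ on $V_i$. Therefore $u\le h$ and
$$\int(h-u)\le\sum_i\int_{V_i}\big(h-v_i\circ T_i^{-1}\big)\lesssim\varepsilon M^{-2}\sum_i|V_i|\lesssim4^{-s-j}.\qquad∎$$
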